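# ON SHORT PROOFS OF TWO THEOREMS ABOUT SMALL FACIAL DESCRIPTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

Karp and Papadimitriou proved that if the polyhedra of a combinatorial optimization problem are described by an *NP* set of inequalities with coefficients of polynomial length, then its decision problem is in *co-NP*. We prove this by a single dimension count, without assuming linear programming duality, Farkas' lemma or the theory of basic solutions. We also give a short proof of their second theorem: if such inequalities can be generated in polynomial time to cut off any point outside the polyhedron, then the decision problem is in *P*. Neither proof assumes that the polyhedra are bounded, full-dimensional or nonempty.

**Key Words:** Combinatorial optimization, facial descriptions, *NP* and *co-NP*, Radon partitions, ellipsoid method.

## 1. INTRODUCTION

A standard attack on a combinatorial optimization problem is to describe the convex hull of its feasible solutions by linear inequalities. Karp and Papadimitriou [12] found two limits to this attack. Both concern *small* descriptions, whose coefficients have polynomial length. Their main result, Theorem 1 below, implies that an NP-complete problem has no small description in *NP* unless *NP* = *co-NP*. Their Theorem 2 implies that it has no small polynomial-time generator of violated inequalities unless *P* = *NP*.

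In this note we prove both theorems under their original hypotheses. Beyond elementary linear algebra we quote one fact, which [12] also needs: Gaussian elimination finds the solution set of a system of rational linear equations in polynomial time [7], [14, Chapter 3].

The proof of Theorem 1 in [12] is brief because it calls on the duality theorem and on the existence of basic optimal solutions. The textbook alternative is to obtain multipliers from Farkas' lemma and reduce their number by Carathéodory's theorem [14]. Farkas' lemma has short inductive proofs, such as Bartl's [1]. The closest to ours is that of Conforti, Di Summa and Zambelli [4], presented also in [15, Section 10]. They take a minimal infeasible system, turn its inequalities into equations by induction, and then apply the theorem of the alternative for equations.

We also start from a minimal infeasible system, but we need no induction, pivoting or limit. We observe that its slack vectors fill out a hyperplane, and the equation of that hyperplane is the certificate. This gives at once the existence, number, signs and uniqueness of the multipliers. The resulting statement, Lemma 1, is classical (see Fan [8]), and its key step is the sign-splitting argument by which Radon [13] proved Helly's theorem. The simplification lies in applying that argument to slack vectors, where it produces the multipliers as well as Helly's bound. We do not know an earlier source for this use of it.

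Theorem 2 has needed much longer proofs. The difficulty is that a polyhedron may have volume zero, while the generator may keep returning inequalities that are barely violated. The proof in [12] uses perturbed systems, repeated projections and a finite-precision analysis of Khachiyan's algorithm. Grötschel, Lovász and Schrijver, who found the link between separation and optimization independently [9], use simultaneous Diophantine approximation [10]. Their theorem is more general, since it does not require the generator's outputs to be small. Dadush, Végh and Zambelli [6] homogenize the system and turn generated inequalities into equations, as we shall. They identify these inequalities from approximate dual certificates extracted from a cutting-plane method.

Our algorithm for Theorem 2 stores an ellipsoid as a sum of quadratic inequalities, following Burrell and Todd [2]. It uses integrality to deduce equations, as do Chubanov [3] and Jiang [11], and it measures progress by a determinant, as do rescaling methods [5]. One test combines these ideas. If the ellipsoid is thin in the direction of the inequality just returned, that inequality becomes an equation. Otherwise it enters the sum with an integer weight of bounded size. Thus there is no perturbation, lattice reduction or dual certificate, and no accumulation of rounding errors to analyze.

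## 2. FACIAL DESCRIPTIONS AND INFEASIBLE SYSTEMS

We recall the definitions of [12]. We write $\mathbb Z^+$ for the nonnegative integers, $\mathbb Q$ for the rationals and $CH$ for convex hull.

**Definition 1** A *combinatorial optimization problem* (c.o.p.) $C$ consists of a language $L$ and, for each $z\in L$, a dimension $n(z)$ and a set $S(z)\subseteq(\mathbb Z^+)^{n(z)}$. The languages $L$, $\{\langle z,y\rangle : |y|=n(z)\}$ and $\{\langle z,x\rangle : x\in S(z)\}$ must be in *P*. A triple $\langle z,c,k\rangle$ is *well formed* if $z\in L$, $c\in\mathbb Z^{n(z)}$ and $k\in\mathbb Z$. The *decision problem* $D(C)$ is the set of well-formed triples for which some $x\in S(z)$ has $c\cdot x\ge k$.

**Definition 2** A *facial description* of $C$ is a set $F(C)$ of well-formed triples $\langle z,f,g\rangle$ such that, for all $z\in L$ and $x\in\mathbb Q^{n(z)}$,

$$x\in CH(S(z))\iff f\cdot x\le g\ \text{ for all }\langle z,f,g\rangle\in F(C).$$

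It is *small* if there is a polynomial $\pi$ such that, in each of its triples, $g$ and the entries of $f$ have absolute value at most $2^{\pi(|z|+n(z))}$.

We identify an inequality with its slack. Thus a *system* is a finite set $T$ of rational affine functions on $\mathbb Q^n$, and a *solution* is a point of $\mathbb Q^n$ at which all of them are nonnegative. The system is *feasible* if it has a solution. Constant terms count among the coefficients.

Given a small $F(C)$ and a well-formed $\langle z,c,k\rangle$, let

$$T(z,c,k)=\{c\cdot x-k\}\ \cup\ \{g-f\cdot x:\langle z,f,g\rangle\in F(C)\}.$$

By smallness this set is finite. Its members have length polynomial in that of $\langle z,c,k\rangle$, since $c$ has $n(z)$ entries. If a convex combination of points satisfies $c\cdot x\ge k$, then so does one of the points. Hence

$$\langle z,c,k\rangle\in D(C)\iff T(z,c,k)\text{ is feasible}.\tag{1}$$

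**Lemma 1** Every infeasible system on $\mathbb Q^n$ has members $t_1,\dots,t_m$, with $m\le n+1$, such that exactly one $y\in\mathbb Q^m$ satisfies

$$y_1t_1(x)+\dots+y_mt_m(x)=-1\quad\text{for all }x\in\mathbb Q^n,\tag{2}$$

and this $y$ is nonnegative.

**Proof** Let $t_1,\dots,t_m$ be a minimal infeasible subsystem, and put

$$V=\{(t_1(x),\dots,t_m(x)):x\in\mathbb Q^n\}.$$

This affine subspace of $\mathbb Q^m$ contains no nonnegative vector. By minimality it contains, for each $i$, a vector $v_i$ whose only negative coordinate is the $i$th.

The $v_i$ are affinely independent. Otherwise, separate the positive and negative terms of an affine dependence and normalize. This gives disjoint index sets $I,J$ and a point of $V$ that is a convex combination both of $\{v_i:i\in I\}$ and of $\{v_j:j\in J\}$. The index of any negative coordinate of this point lies in both $I$ and $J$. So the point is nonnegative, a contradiction.

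Therefore $m-1\le\dim V\le n$. Since $0\notin V$, the subspace $V$ is a hyperplane missing the origin. So exactly one $y$ has $y\cdot v=-1$ for all $v\in V$, and this is (2). If some $y_i$ were negative, the hyperplane would contain the nonnegative vector $-e_i/y_i$, where $e_i$ is the $i$th unit vector. □

## 3. THE COMPLEXITY OF RECOGNIZING SMALL DESCRIPTIONS

We can now prove the main theorem of [12].

**Theorem 1** If a c.o.p. $C$ has a small facial description $F(C)\in NP$, then $D(C)\in co\text{-}NP$.

**Proof** The following nondeterministic algorithm accepts the complement of $D(C)$.

**Algorithm 1**

(i) Accept if the input is not a well-formed triple $\langle z,c,k\rangle$.

(ii) Guess at most $n(z)+1$ members $t_1,\dots,t_m$ of $T(z,c,k)$. Confirm each one other than $c\cdot x-k$ with the nondeterministic algorithm for $F(C)$.

(iii) Compare coefficients in (2), and solve the resulting $n(z)+1$ linear equations for $y$. Accept if there is exactly one solution and it is nonnegative.

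The guessed functions have polynomial length, so each step takes polynomial time. If step (iii) accepts, then $T(z,c,k)$ is infeasible, because the left side of (2) would be nonnegative at any solution. If $T(z,c,k)$ is infeasible, then Lemma 1 supplies an accepting computation. The theorem follows from (1). □

**Corollary 1** If $D(C)$ is NP-complete and $C$ has a small facial description in *NP*, then *NP* = *co-NP*.

**Proof** Every language in *NP* reduces to $D(C)\in co\text{-}NP$. So $NP\subseteq co\text{-}NP$, and taking complements gives the reverse inclusion. □

Empty sets $S(z)$ need no separate treatment here. They do in the argument of [12], which guesses a nonsingular matrix of inequalities: no such matrix exists when the description is the single inequality $0\cdot x\le-1$.

## 4. THE COMPLEXITY OF GENERATING VIOLATED INEQUALITIES

A *generator* for $C$ is an algorithm $G$ that takes $z\in L$ and $p\in\mathbb Q^{n(z)}$. It answers "O.K." if $p\in CH(S(z))$. Otherwise it returns an inequality $f\cdot x\le g$ with integer coefficients that holds on $S(z)$ and fails at $p$. The triples $\langle z,f,g\rangle$ arising in this way form a facial description $F_G(C)$. The generator is *small* if this description is small.

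**Theorem 2** If a c.o.p. $C$ has a small generator that runs in polynomial time, then $D(C)\in P$.

**Corollary 2** If $D(C)$ is NP-complete and $C$ has a small polynomial-time generator, then *P* = *NP*. □

We use two lemmas. The first is standard, and the second contains the algorithm. The Euclidean norm is written $\|\cdot\|$.

**Lemma 2** Suppose a feasible system on $\mathbb Q^n$ has integer coefficients of absolute value at most $M$, where $M\ge1$. Then it has a solution $u/u_0$, where $u_0\ge1$ and the entries of $(u_0,u)$ are integers of absolute value at most $n!\,M^n$.

**Proof** Choose a solution $x$ at which the set $E$ of vanishing members is maximal. Every common zero $x'$ of $E$ is a solution. For otherwise, at the last solution on the segment from $x$ to $x'$, all of $E$ and one further member would vanish. To find a common zero of the stated size, take a largest nonsingular submatrix of the linear parts of $E$, set the variables outside it to zero, and apply Cramer's rule. □

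**Lemma 3** Let $d,M,U$ be given positive integers, and let $T$ be a system on $\mathbb Q^d$ with integer coefficients of absolute value at most $M$. Suppose a subroutine, given $p\in\mathbb Q^d$, either confirms that $p$ is a solution or returns some $t\in T$ with $t(p)<0$. Then we can either find a rational solution, or conclude that there is no integer solution of norm at most $U$. The time, counting each call as one step, is polynomial in $d$, $\log M$ and $\log U$.

**Proof** Put $K=d^2M^2$. We maintain an affine subspace $H$ and a quadratic polynomial $q$ with integer coefficients.

**Algorithm 2**

(i) Set $H:=\mathbb Q^d$.

(ii) If $H$ is empty, halt and report that there is no integer solution of norm at most $U$. Otherwise set $q(x):=K(\|x\|^2-U^2)$.

(iii) Find the point $p$ minimizing $q$ on $H$, and put $R:=-q(p)$. Call the subroutine on $p$, and halt if $p$ is a solution. Otherwise let $t(x)=a\cdot x+b$ be the function returned, and compute the least $s\ge0$ such that

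$$(t(x)-t(p))^2\le s\,(q(x)+R)\quad\text{for all }x\in H.\tag{3}$$

(iv) If $sR\le1$, set $H:=H\cap\{x:t(x)=0\}$ and go to (ii).

(v) Otherwise set $W:=\lfloor\sqrt{sR}\rfloor$, $\ w:=\lfloor 1/(ds)\rfloor$ and $q:=q+w\,t\,(t-W)$, and go to (iii).

We first make step (iii) explicit. Let $A$ be the symmetric matrix of the quadratic part of $q$. It starts as $KI$, and step (v) adds $w\,aa^T$ to it. So $A\succeq KI$ in the positive semidefinite order, and $p$ is the unique solution of a system of linear equations. Let the columns of $B$ be a basis of the linear subspace parallel to $H$. Then $q(p+Bu)+R=u^TB^TABu$, and the Cauchy–Schwarz inequality gives

$$s=a^TB\,(B^TAB)^{-1}B^Ta,\tag{4}$$

with $s=0$ if $H$ is a point. From $A\succeq KI$ we get $s\le\|a\|^2/K\le1/d$. In step (v) we have $sR>1$, so $s$ and $R$ are positive and $1/(ds)\ge1$. Hence in that step

$$\frac1{2d}\le ws\le\frac1d,\qquad w\le R,\qquad W^2\le sR\le R.\tag{5}$$

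*Correctness.* Let $x^*$ be an integer solution of norm at most $U$. We show that $x^*\in H$ and $q(x^*)\le0$ throughout. Steps (i) and (ii) establish these conditions. In step (iii) we have $t(p)<0\le t(x^*)$, so (3) gives

$$t(x^*)^2<sR.$$

Now $t(x^*)$ is a nonnegative integer. If $sR\le1$ it must be $0$, so $x^*$ remains in $H$ after step (iv). Otherwise it lies in $[0,W]$, so the term added in step (v) is nonpositive at $x^*$. Thus $H$ can become empty only if no such $x^*$ exists.

*Number of steps.* Step (iv) removes $p$ from $H$, so it lowers the dimension of $H$ or empties it. It therefore changes $H$ at most $d+1$ times. Fix $H$ and $B$. We compare the effects of step (v) on $\det(B^TAB)$ and on $R$.

By (4), (5) and the formula for a rank-one update, the determinant is multiplied by

$$1+ws\ \ge\ 1+\frac1{2d}\ \ge\ e^{1/(3d)}.$$

The number $R$ is multiplied by at most $1+1/(4d^2)$. To see this, take $x\in H$ and put $\tau=t(x)$. If $\tau\le0$, then $q(x)$ does not decrease. If $\tau>0$, then (3) gives $q(x)\ge-R+\tau^2/s$, and so by (5) the new value of $q(x)$ is at least

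$$-R+\frac{\tau^2}{s}-wW\tau\ \ge\ -R-\frac{sw^2W^2}{4}\ \ge\ -R\Big(1+\frac1{4d^2}\Big).$$

Consider the first $N$ executions of step (v) for this $H$. Initially $R\le KU^2$, so all the weights $w$ are at most

$$\rho=KU^2e^{N/(4d^2)}.$$

Since $\|a\|^2\le K$ and $\rho\ge1$, the resulting matrix satisfies $A\preceq(N+1)\rho\,KI$. The determinant has therefore grown by a factor of at most $((N+1)\rho)^d$, and of at least $e^{N/(3d)}$. Taking $d$th roots, we obtain

$$e^{N/(12d^2)}\le(N+1)KU^2.$$

As $N+1\le24d^2e^{N/(24d^2)}$, it follows that

$$N\le24d^2\ln(24d^2KU^2).\tag{6}$$

*Size of the numbers.* By (6), both $N$ and $\rho$ are bounded by a fixed power of $2dMU$. By (5), so are $w$ and $W$, and hence so are the integer coefficients of $q$. The subspace $H$ is defined by at most $d+1$ members of $T$. In each iteration, $B$, $p$, $R$ and $s$ are computed exactly from these integer data and $t$ by Gaussian elimination. Every step therefore takes polynomial time, and every query $p$ has polynomial length. □

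**Proof of Theorem 2** Reject any input that is not well formed. Given $\langle z,c,k\rangle$, let $n=n(z)$, and let $T$ be the system $T(z,c,k)$ formed from $F_G(C)$. Using $\pi$, $c$ and $k$, compute an integer $M\ge1$ of polynomial length that bounds the absolute values of its coefficients. In the $d=n+1$ variables $(u_0,u)$, consider

$$T'=\{u_0-1\}\ \cup\ \{a\cdot u+b\,u_0:\ (a\cdot x+b)\in T\}.$$

A solution of $T'$ gives the solution $u/u_0$ of $T$. Conversely, if $T$ is feasible, then by Lemma 2 the system $T'$ has an integer solution of norm at most $U=(n+1)!\,M^n$.

There is a polynomial-time subroutine for $T'$. First test $u_0\ge1$ and $c\cdot u\ge ku_0$, and return the corresponding function if either test fails. Otherwise call $G$ on $z$ and $u/u_0$. An answer "O.K." confirms a solution, and an answer $(f,g)$ supplies the violated member $gu_0-f\cdot u$.

Apply Lemma 3 to $T'$. If it finds a solution, then $T$ is feasible. If it does not, then $T$ is infeasible. By (1), this decides $D(C)$ in polynomial time. □
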